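\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dom}{\trianglelefteq}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\st}{s.t.}

\begin{document}

\title{On the Impossibility of Bounding Shannon Capacity by a Power of the Schrijver Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Schrijver number $\vartheta'$ is obtained from the Lov\'asz number by enlarging the semidefinite cone with the nonnegative matrices. Bi and Tang asked whether it remains an upper bound for the Shannon capacity $\Theta$, and Sason found a graph with $\vartheta'=4$ and $\Theta\geq\sqrt{20}$. We show that no fixed power of $\vartheta'$ is an upper bound either. The counterexamples are classical. Let $\Gamma_n$ be the graph on the binary words of length $n$ in which words at Hamming distance less than $n/2$ are confusable. The Plotkin bound gives $\vartheta'(\Gamma_n)\leq 2n$, whereas we prove that $\Theta(\Gamma_n)\geq n^{(\log^* n)/40}$ for all sufficiently large $n$, where $\log^*$ is the iterated logarithm. The proof constructs, for every $d$, an edge coloring of some complete graph $K_N$ in which the product of the vector chromatic numbers of the color classes is at most $N^{1/d}$. The number of colors depends on $d$.
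\end{abstract}

\section{Introduction}

In zero-error communication \cite{Shannon1956}, a noisy channel is described by a finite graph $G$ on its input letters. We write $u\sim_G v$, and call $u$ and $v$ \emph{confusable}, if they are equal or adjacent. In the \emph{strong product} $G_1\boxtimes\dots\boxtimes G_m$, two tuples are confusable when they are confusable in every coordinate. If $G^m$ is the strong product of $m$ copies of $G$, then its independence number $\alpha(G^m)$ counts the messages that $m$ uses of the channel can carry, and the \emph{Shannon capacity} is
\[
\Theta(G)=\sup_m\alpha(G^m)^{1/m}.
\]

Lov\'asz \cite{Lovasz1979} bounded $\Theta(G)$ by the value $\vartheta(G)$ of a semidefinite program. McEliece, Rodemich and Rumsey \cite{MRR1978} and Schrijver \cite{Schrijver1979} strengthened this program by sign constraints. The resulting \emph{Schrijver number} satisfies
\[
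\alpha(G)\leq\vartheta'(G)\leq\vartheta(G).
\]
On the graphs of coding theory it is Delsarte's linear programming bound \cite{Schrijver1979}, and in general it is the vector chromatic number \cite{KMS1998} of the complement of $G$.

Bi and Tang \cite{BT2019} showed that the cones behind $\vartheta'$ lack the product property from which $\Theta\leq\vartheta$ is derived. They conjectured that $\Theta\leq\vartheta'$ is false, and Sason \cite{Sason2025} confirmed this. His example belongs to the following family. Let $\Gamma_n$ be the graph on $\{0,1\}^n$ in which two words are confusable if their Hamming distance is less than $n/2$. Sason's computation gives
\[
\vartheta'(\Gamma_5)=4<\sqrt{20}\leq\Theta(\Gamma_5).
\]
Measured in bits, this code exceeds the Schrijver bound by about eight percent. It leaves open the possibility that $\vartheta'$ is an upper bound up to a constant factor in the rate, that is,
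\begin{equation}\label{eq:hope}
\Theta(G)\leq\vartheta'(G)^C
\end{equation}
for an absolute constant $C$. Such an inequality would still achieve the aim of \cite{BT2019}. It would be an efficiently computable conic bound for the capacity, better than the Lov\'asz number on every graph with $\vartheta>(\vartheta')^C$.

We prove that \eqref{eq:hope} fails for every $C$, and that it fails within the family $\Gamma_n$. For all sufficiently large $n$,
\begin{equation}\label{eq:main}
\vartheta'(\Gamma_n)\leq 2n
\qquad\text{and}\qquad
\Theta(\Gamma_n)\geq n^{(\log^* n)/40}.
\end{equation}
The first inequality is the classical Plotkin bound \cite{Plotkin1960}, and the second is our result. When $n\equiv1\pmod 4$, the graph $\Gamma_n$ describes a channel on which an adversary may flip fewer than a quarter of the bits in each block of length $n$. One block then carries at most $1+\log_2n$ bits. By \eqref{eq:main}, coding across blocks raises the number of bits per block by a factor that tends to infinity with $n$.

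Several known separations are related to \eqref{eq:main}. The capacity can be far larger than the independence number \cite{AO1995}, and far larger than the rates of all codes up to a prescribed length \cite{Chen2026}. Those results concern $\alpha$, while here the one-letter bound has to be certified by a semidefinite program. Large gaps between $\vartheta$ and $\vartheta'$ are also known; see the question in \cite{BJS2023} and the discussion in \cite{NT2026}. Such a gap does not by itself produce a code. Ac\'in et al.\ \cite{ADRSW2017} proved that $\sup_H\alpha(G\boxtimes H)/\vartheta(H)=\vartheta(G)$, which does produce codes, but the partner $H$ may account for most of their rate. In the opposite direction, Narang and Tang \cite{NT2026} proved a quasi-tensorization theorem, which bounds the Schrijver number of a strong product in terms of those of its factors. Our construction shows that no such bound can have the form $\prod_i\vartheta'(G_i)^C$ with $C$ independent of the number of factors, even if it is only required to bound the independence number of the product.

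Section~\ref{sec:conic} introduces systems of graphs on a common vertex set. The pairs that a system fails to distinguish can be handed to one additional graph, as in Lov\'asz's use of the diagonal of $G\boxtimes\bar G$ \cite{Lovasz1979}, and the difficulty is to keep the Lov\'asz number of that graph small. Section~\ref{sec:amplify} contains the main step. Up to constant factors and a common power, it multiplies the number of vertices by this Lov\'asz number and leaves all the bounds unchanged. In Section~\ref{sec:capacity} we iterate the step and transfer the result to $\Gamma_n$. We do not decide whether $\Theta$ is bounded by some faster growing function of $\vartheta'$.

\section{Conic Certificates and Systems of Graphs}\label{sec:conic}

This section puts the Schrijver number in the form that we need and defines the objects to be amplified. We use the following conventions.
\begin{itemize}
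\item Matrices are indexed by finite sets. The identity matrix is $I$ and the all-ones matrix is $J$, with sizes determined by the context.
\item For Hermitian matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. If $A\succeq0$, then the entrywise real part $\re A$ is a real positive semidefinite matrix.
\item $A^{\otimes k}$ is the $k$th Kronecker power of $A$.
\item The \emph{pullback} of a matrix $A$ on $V$ along a map $\pi\colon W\to V$ has entries $A_{\pi(u)\pi(v)}$. Pullbacks preserve positive semidefiniteness.
\item $\log$ has base $2$, and $\log^*x$ is the number of applications of $\log$ needed to bring $x$ to a value at most $1$.
\end{itemize}

Let $\mathcal P$ and $\mathcal N$ be the cones of real symmetric matrices that are positive semidefinite and entrywise nonnegative, respectively. In the conic formulation of \cite{BT2019}, which builds on \cite{KP2002},
\begin{equation}\label{eq:conic}
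\begin{split}
\vartheta'(G)=\min\quad & t\\
\st\quad & Y-J\in\mathcal P+\mathcal N,\\
& Y_{uu}=t,\quad\forall u,\\
& Y_{uv}=0,\quad\forall u\not\sim_Gv.
\end{split}
\end{equation}
With $\mathcal P$ in place of $\mathcal P+\mathcal N$, the value is $\vartheta(G)$. Eliminating the nonnegative summand from \eqref{eq:conic} shows that $\vartheta'(G)\leq t$ if and only if some real symmetric matrix $Q$ satisfies
\begin{equation}\label{eq:cert}
Q\succeq0,\qquad Q_{uu}\leq t-1\quad\forall u,\qquad Q_{uv}\leq-1\quad\forall u\not\sim_Gv.
\end{equation}
We call such a matrix a \emph{$t$-certificate} for $G$.

As an example, we recall the standard certificate for the Plotkin bound. Write the vertices of $\Gamma_n$ as vectors $x\in\{-1,1\}^n$ and put
\[
Q_{xy}=\sum_ix_iy_i+\frac1n\sum_{i\neq j}x_ix_jy_iy_j
=\frac{\langle x,y\rangle\,(\langle x,y\rangle+n)}{n}-1.
\]
The first expression shows that $Q\succeq0$. The second equals $2n-1$ on the diagonal, and is at most $-1$ when $\langle x,y\rangle\leq0$. Hence
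\begin{equation}\label{eq:plotkin}
\vartheta'(\Gamma_n)\leq2n.
\end{equation}
If a Hadamard matrix of order $n$ exists, its rows and their negatives show that $\alpha(\Gamma_n)=\vartheta'(\Gamma_n)=2n$.

Our codes will at first use a different graph in each position.

\begin{definition}
A \emph{system} on a finite set $V$ is a list $(G_1,t_1),\dots,(G_m,t_m)$, possibly empty, in which $G_c$ is a graph on $V$ and $t_c\geq\max\{2,\vartheta'(G_c)\}$. Its \emph{cost} is $t_1\cdots t_m$. A pair $(u,v)\in V\times V$ is \emph{unresolved} if $u\sim_{G_c}v$ for every $c$. The system is \emph{separating} if the pairs $(u,u)$ are the only unresolved ones.
\end{definition}

For a separating system, the words $(v,\dots,v)$ form an independent set of size $|V|$ in $G_1\boxtimes\dots\boxtimes G_m$. We therefore want $|V|$ to be a large power of the cost. The intermediate systems will not be separating, and the next definition measures what is left to do.

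\begin{definition}
A system has \emph{residual bound} $\lambda$ if there is a real matrix $M\succeq0$ that agrees with $\lambda I-J$ at every unresolved pair, including the diagonal pairs.
\end{definition}

The empty system on $V$ has cost $1$ and residual bound $|V|$, since $|V|I-J\succeq0$.

\begin{lemma}\label{lem:complete}
If $V$ carries a system with cost $T$ and residual bound $\lambda\geq2$, then it carries a separating system with cost $\lambda T$.
\end{lemma}
\begin{proof}
Let $G_0$ be the graph in which two distinct vertices are nonadjacent exactly when they form an unresolved pair. The matrix $M$ is a $\lambda$-certificate for $G_0$. Append $(G_0,\lambda)$ to the system.
\end{proof}

We will also need a standard consequence of the fact that positive semidefinite matrices are closed under Kronecker products.

\begin{lemma}\label{lem:tensor}
If $B$ and $F$ are Hermitian and $-B\preceq F\preceq B$, then $-B^{\otimes k}\preceq F^{\otimes k}\preceq B^{\otimes k}$ for every $k\geq1$.
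\end{lemma}
\begin{proof}
Write $B=P_++P_-$ and $F=P_+-P_-$, where $P_\pm=(B\pm F)/2\succeq0$. After expansion, both $B^{\otimes k}+F^{\otimes k}$ and $B^{\otimes k}-F^{\otimes k}$ are sums of Kronecker products of $P_+$ and $P_-$ with coefficients $0$ or $2$.
\end{proof}

\section{Phase Graphs and Amplification}\label{sec:amplify}

Fix a finite set $V$ and an integer $\lambda\geq4$. Throughout this section,
\[
q=3\lambda,\qquad k=\lambda^3,\qquad \omega=e^{2\pi\mathrm i/q},\qquad U=V\times\ZZ_q,\qquad D=\{\lambda,\lambda+1,\dots,2\lambda\}\subseteq\ZZ_q.
\]
The set $D$ satisfies $D=-D$ and $0\notin D$, and $\re\omega^s\leq-1/2$ for $s\in D$. We write two elements of $U^k$ as
\[
u=\bigl((x_1,\zeta_1),\dots,(x_k,\zeta_k)\bigr),\qquad
v=\bigl((y_1,\eta_1),\dots,(y_k,\eta_k)\bigr).
\]

\begin{definition}
The \emph{phase} of a pair $u,v\in U^k$ is
\[
\sigma(u,v)=\sum_{i:\,x_i=y_i}(\zeta_i-\eta_i)\in\ZZ_q.
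\]
The \emph{phase graph} $H$ on $U^k$ is defined by $u\not\sim_Hv$ if and only if $\sigma(u,v)\in D$.
\end{definition}

This defines a graph because $\sigma(v,u)=-\sigma(u,v)$ and $\sigma(u,u)=0$. To analyze it, introduce for each $s\in\ZZ_q$ the matrix $E_s$ on $U$ with entries
\[
(E_s)_{(x,\zeta)(y,\eta)}=
\begin{cases}
\omega^{s(\zeta-\eta)}&\text{if }x=y,\\
0&\text{if }x\neq y.
\end{cases}
\]
Thus $E_s=I\otimes f_sf_s^*$ with $f_s=(\omega^{s\zeta})_{\zeta\in\ZZ_q}$, so that
\begin{equation}\label{eq:E}
E_s\succeq0,\qquad\sum_{s\in\ZZ_q}E_s=qI.
\end{equation}

The first property of the phase graph is that its cost per coordinate does not depend on $q$.

\begin{lemma}\label{lem:phase}
$\vartheta'(H)\leq1+2\cdot5^k\leq6^k$.
\end{lemma}
\begin{proof}
Let $X=J+3E_1+E_2\succeq0$. Its entry at $(x,\zeta),(y,\eta)$ is $1$ if $x\neq y$. If $x=y$ and $z=\omega^{\zeta-\eta}$, the entry is
\[
1+3z+z^2=z\,(3+2\re z),
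\]
where the last factor is a real number between $1$ and $5$. Consequently
\[
(X^{\otimes k})_{uv}=\rho(u,v)\,\omega^{\sigma(u,v)}
\]
for some real $\rho(u,v)\geq1$. The matrix $2\re X^{\otimes k}$ is positive semidefinite, has diagonal entries $2\cdot5^k$, and has entries at most $-1$ wherever $\sigma(u,v)\in D$. It is therefore a $(1+2\cdot5^k)$-certificate. The second inequality holds because $k\geq4$.
\end{proof}

The second property is that, on the confusable pairs of $H$, the constant $1$ is a combination of the functions $\omega^{j\sigma}$ in which many prescribed frequencies $j$ do not occur.

\begin{lemma}\label{lem:trig}
Let $A\subseteq\ZZ_q$ satisfy $0\in A$ and $|A|\leq\lambda$. There are real numbers $c_j$, for $j\in\ZZ_q\setminus A$, such that
\[
\sum_{j\notin A}|c_j|\leq q^\lambda
\qquad\text{and}\qquad
\sum_{j\notin A}c_j\omega^{js}=1\quad\forall s\in\ZZ_q\setminus D.
\]
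\end{lemma}
\begin{proof}
Put
\[
p(z)=z^\lambda\prod_{a\in A\setminus\{0\}}\frac{z-\omega^a}{1-\omega^a},
\qquad b_j=\re p(\omega^j).
\]
Then $b_0=1$, and $b_a=0$ for the other $a\in A$. Every monomial of $p$ has degree between $\lambda$ and $2\lambda-1$. Since $D=-D$, the function $j\mapsto b_j$ is a linear combination of the characters $j\mapsto\omega^{-ej}$ with $e\in D$. By orthogonality of characters,
\[
0=\sum_{j\in\ZZ_q}b_j\omega^{js}=1+\sum_{j\notin A}b_j\omega^{js}\qquad\forall s\notin D.
\]
Take $c_j=-b_j$. For $a\neq0$ we have $|1-\omega^a|\geq2\sin(\pi/q)\geq4/q$. Hence $|c_j|\leq(q/2)^{\lambda-1}$, and there are fewer than $q$ coefficients.
\end{proof}

Here is how the two lemmas will be used. A residual bound $\lambda$ allows us to exchange $J$ for $\lambda E_0$. We make the exchange in $\lambda$ equal steps, each of which leaves behind a bounded multiple of $E_0$. If these multiples accumulated, their sum would have norm of order $\lambda q$, and adding the coordinate $\ZZ_q$ would gain nothing. Between steps, Lemma~\ref{lem:trig} lets us move the earlier terms to other frequencies. They end up on distinct matrices $E_s$, whose sum has norm only $q$. Each move costs a factor $q^\lambda$, but it acts on all $k$ coordinates at once, so the total loss per coordinate is bounded.

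\begin{theorem}\label{thm:amplify}
Suppose that a set of $N$ points carries a system with cost $T$ and integer residual bound $\lambda\geq4$, and let $k=\lambda^3$. Then a set of $(3\lambda N)^k$ points carries a system with cost $(6T)^k$ and residual bound $(18\lambda)^k$.
\end{theorem}
\begin{proof}
Let $(G_1,t_1),\dots,(G_m,t_m)$ be the given system on $V$, and let $M$ be a matrix witnessing its residual bound. The new system lives on $U^k$, which has $(3\lambda N)^k$ points. For each $c\leq m$ and $i\leq k$, include the graph in which $u\sim v$ if and only if $x_i\sim_{G_c}y_i$, together with the number $t_c$. This is allowed because a $t_c$-certificate for $G_c$ pulls back along $u\mapsto x_i$. Include also $(H,6^k)$, which is allowed by Lemma~\ref{lem:phase}. The cost is $(6T)^k$. A pair $(u,v)$ is unresolved in the new system exactly when
\begin{equation}\label{eq:unresolved}
\text{every $(x_i,y_i)$ is unresolved in the old system}\quad\text{and}\quad\sigma(u,v)\notin D.
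\end{equation}

For Hermitian matrices on $U^k$, write $X\dom Y$ if $Y-X$ agrees with some Hermitian positive semidefinite matrix at all pairs satisfying \eqref{eq:unresolved}. This relation is transitive, and is preserved by sums and by multiplication with nonnegative numbers. It holds if $X\preceq Y$, and also if $X$ and $Y$ agree at all unresolved pairs. It suffices to prove
\begin{equation}\label{eq:goal}
J^{\otimes k}\dom(18\lambda)^kI,
\end{equation}
since the real part of the resulting positive semidefinite matrix witnesses the new residual bound.

For $0\leq r\leq\lambda$, put $a_r=1-r/\lambda$. For $S\subseteq\ZZ_q$ with $|S|=r$, define a Hermitian matrix on $U$ by
\[
F_S=a_r(J-E_0)+3\sum_{s\in S}E_s.
\]

The first step uses the old system to insert the frequency $0$. We claim that
\begin{equation}\label{eq:insert}
\pm F_S^{\otimes k}\dom F_{S\cup\{0\}}^{\otimes k}
\qquad\text{if $0\notin S$ and $|S|<\lambda$.}
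\end{equation}
Let $\widetilde M\succeq0$ be the pullback of $M$ along $(x,\zeta)\mapsto x$. With $r=|S|$, set
\[
B=a_rJ+\frac1\lambda\widetilde M+(2-a_{r+1})E_0+3\sum_{s\in S}E_s.
\]
Since $0\leq a_{r+1}\leq a_r\leq1$, both of the matrices
\begin{align*}
B-F_S&=\frac1\lambda\widetilde M+(2-a_{r+1}+a_r)E_0,\\
B+F_S&=2a_rJ+\frac1\lambda\widetilde M+(2-a_{r+1}-a_r)E_0+6\sum_{s\in S}E_s
\end{align*}
are positive semidefinite. Lemma~\ref{lem:tensor} gives $\pm F_S^{\otimes k}\preceq B^{\otimes k}$. Now consider an entry $(x,\zeta),(y,\eta)$ for which $(x,y)$ is unresolved in the old system. There $\widetilde M$ agrees with $\lambda E_0-J$, so $B$ agrees with
\[
a_{r+1}J+(3-a_{r+1})E_0+3\sum_{s\in S}E_s=F_{S\cup\{0\}}.
\]
By \eqref{eq:unresolved}, the matrices $B^{\otimes k}$ and $F_{S\cup\{0\}}^{\otimes k}$ agree at all unresolved pairs. This proves \eqref{eq:insert}. For $S=\emptyset$ we also have $0\preceq J\preceq B$, and the same argument gives
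\begin{equation}\label{eq:start}
J^{\otimes k}\dom F_{\{0\}}^{\otimes k}.
\end{equation}

The second step uses the phase graph to vacate the frequency $0$. The entry of $F_S$ at $(x,\zeta),(y,\eta)$ is $a_{|S|}$ if $x\neq y$, and is $3\sum_{s\in S}\omega^{s(\zeta-\eta)}$ if $x=y$. Translating $S$ by $j$ leaves the former unchanged and multiplies the latter by $\omega^{j(\zeta-\eta)}$. Therefore
\begin{equation}\label{eq:shift}
\bigl(F_{S+j}^{\otimes k}\bigr)_{uv}=\omega^{j\sigma(u,v)}\bigl(F_S^{\otimes k}\bigr)_{uv}
\qquad\forall u,v\in U^k.
\end{equation}
Suppose that $0\in S$ and $|S|<\lambda$, and apply Lemma~\ref{lem:trig} with $A=-S$. By \eqref{eq:unresolved} and \eqref{eq:shift}, the matrices $F_S^{\otimes k}$ and $\sum_{j\notin-S}c_jF_{S+j}^{\otimes k}$ agree at all unresolved pairs. None of the sets $S+j$ in this sum contains $0$. Applying \eqref{eq:insert} to each of them, with the sign of $c_j$, we obtain
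\begin{equation}\label{eq:step}
F_S^{\otimes k}\dom\sum_{j\notin-S}|c_j|\,F_{(S+j)\cup\{0\}}^{\otimes k},
\qquad\text{where}\quad\sum_{j\notin-S}|c_j|\leq q^\lambda.
\end{equation}
Every set on the right contains $0$ and has $|S|+1$ elements.

Finally, if $|S|=\lambda$, then $a_\lambda=0$ and \eqref{eq:E} gives $0\preceq F_S\preceq3qI$. Hence $F_S^{\otimes k}\preceq(3q)^kI$. Downward induction on $|S|$, using \eqref{eq:step}, now shows that
\[
F_S^{\otimes k}\dom q^{\lambda(\lambda-|S|)}(3q)^kI
\qquad\text{if $0\in S$ and $|S|\leq\lambda$.}
\]
Together with \eqref{eq:start}, this gives $J^{\otimes k}\dom q^{\lambda^2}(9\lambda)^kI$. Since $\lambda\geq4$, we have $q=3\lambda\leq2^\lambda$ and so $q^{\lambda^2}\leq2^k$. This proves \eqref{eq:goal}.
\end{proof}

\section{Superpolynomial Growth of the Shannon Capacity}\label{sec:capacity}

After taking $k$th roots, Theorem~\ref{thm:amplify} multiplies the number of points by $3\lambda$, while the cost and the residual bound grow only by constant factors. The residual bound can thus be used again and again. We pay for it once, at the end, through Lemma~\ref{lem:complete}.

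\begin{theorem}\label{thm:system}
For every integer $d\geq1$ there is an integer $\tau$, with $\tau\geq2^{14d}$ and $\log^*\tau\leq4d+5$, such that a set of $\tau^d$ points carries a separating system of cost at most $\tau$.
\end{theorem}
\begin{proof}
Start from the empty system on $N_0=128$ points, with cost $T_0=1$ and residual bound $\lambda_0=128$. Repeated use of Theorem~\ref{thm:amplify} gives systems with parameters
\[
N_{j+1}=(3\lambda_jN_j)^{k_j},\qquad T_{j+1}=(6T_j)^{k_j},\qquad\lambda_{j+1}=(18\lambda_j)^{k_j},
\qquad\text{where }k_j=\lambda_j^3.
\]
Put $K_j=\prod_{i<j}k_i$ and $\beta_j=\sum_{0\leq i<j}1/K_i$, so that $K_0=1$ and $\beta_0=0$. By induction on $j$,
\[
\lambda_j=\bigl(128\cdot18^{\beta_j}\bigr)^{K_j},\qquad
T_j=6^{\beta_jK_j},\qquad
N_j\geq128^{(j+1)K_j}.
\]
Since $K_i\geq100^i$, we have $\beta_j<1.02$ and $108^{\beta_j}<128$. Thus $\lambda_jT_j\leq128^{2K_j}$.

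Let $\tau=128^{2K_{2d}}$. By Lemma~\ref{lem:complete}, there is a separating system of cost at most $\tau$ on $N_{2d}\geq\tau^d$ points. Restrict its graphs and their certificates to any $\tau^d$ of these points.

It remains to estimate $\tau$. The inequality $K_{2d}\geq d$ gives $\tau\geq2^{14d}$. Since $\lambda_j\geq128$,
\[
\lambda_{j+1}\leq2^{\lambda_j^4}\leq2^{2^{\lambda_j}}.
\]
As $\log^*128=4$, it follows that $\log^*\lambda_j\leq2j+4$. Finally $\tau\leq\lambda_{2d}^2\leq2^{\lambda_{2d}}$, so $\log^*\tau\leq4d+5$.
\end{proof}

Color each pair of distinct points by the first graph of this system in which it is not confusable. With $N=\tau^d$, we obtain an edge coloring of $K_N$ in which the product of the vector chromatic numbers of the color classes is at most $N^{1/d}$. In terms of strong products,
\[
\alpha(G_1\boxtimes\dots\boxtimes G_m)\geq\tau^d
\qquad\text{while}\qquad
\vartheta'(G_1)\cdots\vartheta'(G_m)\leq\tau.
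\]

The numbers $t_c$ in this system are very unequal. To pass to powers of a single graph, we equalize them by taking lexicographic products in all cyclic orders. The next lemma does this directly on the certificates.

\begin{lemma}\label{lem:balance}
Suppose that $V$ carries a separating system of $m\geq1$ graphs with cost at most $\tau$. Let $h\geq1$ be an integer and let $W=V^{hm}$. There are real positive semidefinite matrices $R_1,\dots,R_m$ on $W$, with all diagonal entries equal to $\tau^h-1$, such that any two distinct $w,w'\in W$ satisfy $(R_p)_{ww'}\leq-1$ for some $p$.
\end{lemma}
\begin{proof}
Let $Q_c$ be a $t_c$-certificate for $G_c$, and read the index $c$ modulo $m$. For each $p$, put $\pi_{p,i}=t_{p+1}\cdots t_{p+i}$, with $\pi_{p,0}=1$, and let
\[
R_p=\sum_{i=1}^{hm}\pi_{p,i-1}\;I^{\otimes(i-1)}\otimes Q_{p+i}\otimes J^{\otimes(hm-i)}\succeq0.
\]
On the diagonal, the $i$th term is at most $\pi_{p,i}-\pi_{p,i-1}$. The diagonal entries are therefore at most $\pi_{p,hm}-1\leq\tau^h-1$.

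Suppose that $w$ and $w'$ first differ in position $\ell$. Choose $p$ so that $w_\ell$ and $w'_\ell$ are not confusable in $G_{p+\ell}$. At the entry $(w,w')$, the terms with $i<\ell$ sum to at most $\pi_{p,\ell-1}-1$, the term with $i=\ell$ is at most $-\pi_{p,\ell-1}$, and the later terms vanish. Thus $(R_p)_{ww'}\leq-1$. Adding a nonnegative diagonal matrix to each $R_p$ makes its diagonal entries exactly $\tau^h-1$.
\end{proof}

The random hyperplane rounding of Goemans and Williamson \cite{GW1995} turns these matrices into binary words. This gives the main result.

\begin{theorem}\label{thm:main}
For every integer $d\geq1$ there is an integer $m=m(d)$ such that
\begin{equation}\label{eq:finite}
\alpha(\Gamma_n^m)^{1/m}\geq n^{d/8}\qquad\text{whenever }\log^*n\geq4d+7.
\end{equation}
Consequently, for all sufficiently large $n$,
\[
\vartheta'(\Gamma_n)\leq2n\qquad\text{and}\qquad\Theta(\Gamma_n)\geq n^{(\log^*n)/40}.
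\]
In particular, no polynomial $P$ satisfies $\Theta(G)\leq P(\vartheta'(G))$ for all graphs $G$.
\end{theorem}
\begin{proof}
Take $\tau$ and the system from Theorem~\ref{thm:system}, and let $m$ be its number of graphs. Since every $t_c$ is at least $2$, we have $m\leq\log\tau$. Also $d\leq\log\tau$.

Suppose that $\log^*n\geq4d+7$. As $\tau^4\leq2^\tau$, we have $\log^*(\tau^4)\leq4d+6$, so $n>\tau^4$. Let $h\geq1$ be the largest integer with $\tau^{4h}\leq n$, and put $t=\tau^h$. Then
\[
t^4\leq n<t^8.
\]
Apply Lemma~\ref{lem:balance}. The set $W$ has $t^{dm}$ elements, and because $t\geq2^{14}$,
\[
\ln|W|=dm\ln t\leq(\log t)^3\leq t.
\]

Fix $p$, and write $R_p/(t-1)$ as the Gram matrix of real unit vectors $(z_w)_{w\in W}$. Choose $n$ independent uniformly random hyperplanes through the origin. Let $\phi_p(w)\in\{0,1\}^n$ record the side of each hyperplane on which $z_w$ lies. If $(R_p)_{ww'}\leq-1$, then $\langle z_w,z_{w'}\rangle\leq-1/t$, so each hyperplane separates the two vectors with probability
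\[
\frac{\arccos\langle z_w,z_{w'}\rangle}{\pi}\geq\frac12+\frac1{\pi t}.
\]
By Hoeffding's inequality, the Hamming distance between $\phi_p(w)$ and $\phi_p(w')$ is less than $n/2$ with probability at most $\exp(-2n/(\pi t)^2)$. The probability that this happens for some such pair is at most
\[
|W|^2\exp\left(-\frac{2n}{\pi^2t^2}\right)\leq\exp\left(2t-\frac{2t^2}{\pi^2}\right)<1.
\]
We can therefore fix $\phi_p$ so that $(R_p)_{ww'}\leq-1$ implies $\phi_p(w)\not\sim_{\Gamma_n}\phi_p(w')$.

Do this for every $p$. By Lemma~\ref{lem:balance}, the words $(\phi_1(w),\dots,\phi_m(w))$, for $w\in W$, are distinct and form an independent set in $\Gamma_n^m$. Hence $\alpha(\Gamma_n^m)^{1/m}\geq t^d\geq n^{d/8}$, which is \eqref{eq:finite}.

If $\log^*n\geq50$, choose $d=\lfloor(\log^*n-7)/4\rfloor$. Then
\[
\frac d8\geq\frac{\log^*n-10}{32}\geq\frac{\log^*n}{40},
\]
which gives the bound on $\Theta(\Gamma_n)$. The bound on $\vartheta'(\Gamma_n)$ is \eqref{eq:plotkin}.
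\end{proof}

The construction also limits a tool from Ramsey theory. Let $\psi_1,\dots,\psi_r$ map a finite set $X$ to a Euclidean space, and let $\xi,\xi'$ be independent, identically distributed elements of $X$. The geometric lemma of Balister et al.\ \cite[Lemma~3.1]{Balister2024} states that, for some $i$ and some $\mu\geq-1$, the probability
\[
P_i(\mu)=\Pr\bigl[\langle\psi_i(\xi),\psi_i(\xi')\rangle\geq\mu\ \text{ and }\ \langle\psi_j(\xi),\psi_j(\xi')\rangle\geq-1\ \ \forall j\neq i\bigr]
\]
is at least $3^{-4r}\exp(-4r^{3/2}\sqrt{\mu+1})$. Products of regular simplices suggest that a fixed polynomial loss for each of the $r$ maps might be enough. It is not.

\begin{corollary}
For every $C>0$ there are $r$, $X$ and $\psi_1,\dots,\psi_r$ such that, under the uniform distribution on $X$,
\[
P_i(\mu)<(\mu+3)^{-Cr}\qquad\text{for all $i$ and all $\mu\geq-1$.}
\]
\end{corollary}
\begin{proof}
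Apply Theorem~\ref{thm:system} with $d>2C$, and then Lemma~\ref{lem:balance} with $h=1$. Take $r=m$ and $X=W$, and let $\psi_p$ give Gram vectors for $2R_p$. The event defining $P_i(\mu)$ requires $\xi=\xi'$ and $\mu\leq2\tau-2$. If $\mu>2\tau-2$, its probability is zero. Otherwise $\mu+3\leq\tau^2$, and $P_i(\mu)\leq\tau^{-dr}<(\mu+3)^{-Cr}$.
\end{proof}

Enlarging the cone in \eqref{eq:conic} can only lower the optimal value. Theorem~\ref{thm:main} therefore applies to every choice of cones between $\mathcal P+\mathcal N$ and the copositive cone, including all the sum-of-squares cones considered in \cite{BT2019}. For these cones, the loss of the product property cannot be repaired by raising the bound to a fixed power.

Two questions are not settled by our argument. First, the block length $m(d)$ grows with $d$, and we do not know whether $\alpha(G^2)$ is bounded by a polynomial in $\vartheta'(G)$. Second, the Schrijver numbers of our examples tend to infinity. Each use of Theorem~\ref{thm:amplify} exponentiates the residual bound, which is the source of the iterated logarithm, and we do not claim that this rate is optimal. It remains open whether the Shannon capacity can be arbitrarily large on graphs with bounded Schrijver number.

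\end{document}
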